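# Does Architecture Matter: Under Attack, Shallow Networks Are as Complex as All Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubeck and Sellke [2] ask how their law of robustness relates to robust generalization. More et al. [1] study this question for the class of all Lipschitz functions. They use the fact that the *envelope* of a Lipschitz function, its maximum over the perturbation ball, is again Lipschitz. For shallow networks this step looks wasteful: on $d$-dimensional data, spectrally normalized two-layer ReLU networks have Rademacher complexity $O(\sqrt{d/n})$, against order $n^{-1/d}$ for Lipschitz functions. We show that it loses essentially nothing when the input space has enough dimensions besides those of the data.

i) The radius-$\rho$ envelope of **every** $L$-Lipschitz function is a uniform limit of envelopes of two-layer networks whose product of spectral norms is $O(L/\rho)$. The constant is absolute and the factor $1/\rho$ is necessary.

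ii) Consequently, on every data set, these networks have the robust Rademacher complexity of a full Lipschitz class.

iii) For data on a sphere spanning $d$ of the $D$ input dimensions, robust uniform convergence takes $\widetilde\Theta(D^2/d)$ samples at unrestricted width, while $O(d)$ samples suffice without the attack. This holds for $40\log D\le d\le D/\mathrm{polylog}\,D$. The threshold $D^2\approx nd$ is the one in the law of robustness.

The construction makes the adversary write a probabilistically checkable proof into its perturbation.

## 1 Introduction

Adversarially trained networks often generalize well on clean inputs and poorly on perturbed ones [17]. The law of robustness suggests studying this through the Lipschitz constant. On isoperimetric data, fitting $n$ noisy labels with an $O(1)$-Lipschitz model takes about $nd$ parameters [2, 3]. On arbitrary bounded data, it takes a Lipschitz constant $\Omega(n^{1/d})$ at any model size [4].

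More et al. [1] carry the second bound over to robust losses. The robust loss of $f$ is determined by its envelopes
$$f_\rho^+(x)=\max_{\|u\|\le\rho}f(x+u),\qquad f_\rho^-(x)=\min_{\|u\|\le\rho}f(x+u),$$
which inherit the Lipschitz constant of $f$. The robust loss class is therefore no more complex than a Lipschitz class.

This argument forgets the architecture. Consider the simplest networks with a certified Lipschitz constant: one hidden ReLU layer, with bounded spectral norms. They form a very small part of the Lipschitz class. They generalize at rate $\sqrt{d/n}$, and at no width can they fit much more than $d$ random labels. One would expect their robust losses to be simple too.

We first show that this expectation is false, by proving a converse to the envelope lemma (Theorem 1). Suppose the adversary may move in directions that the data do not occupy. Then a two-layer network can reproduce the envelope of any Lipschitz function, at a cost in norm that depends on neither the dimension nor the accuracy. The network does not compute the function. The adversary supplies its value together with a proof, and the hidden layer checks the proof.

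We then compare the two robust loss classes for arbitrary distributions. Their global Rademacher complexities bound each other (Theorem 2). So in fixed data dimension the attack changes the order from $n^{-1/2}$ to $n^{-\Theta(1/d)}$. With one maximum and one minimum at the output, the comparison extends to local complexities on robustly realizable problems (Theorem 3).

Finally, we determine when the effect begins. On $n$ points, about $\sqrt{nd}$ extra coordinates and neurons suffice, and the law of robustness shows that substantially fewer coordinates do not (Theorem 4). Likewise, about $nd$ nonzero weights are necessary and sufficient for such a network to have zero clean test loss, zero robust training loss and large robust test loss (Theorem 5). For networks that can never fit noise, the threshold $nd$ thus marks the onset of robust overfitting.

## 2 Related Work

### 2.1 Lipschitz networks and their complexity

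Spectral normalization is a standard way to certify a Lipschitz constant [13], and it is known to restrict what ReLU networks can express [14]. Our clean complexity bound is the usual one for networks of bounded variation norm [15]. Vardi et al. [16] show that spectral norms alone do not give a size-independent clean bound when the data are high-dimensional. Here the data dimension $d$ is held down, the clean bound applies, and only the robust class grows.

### 2.2 Laws of robustness

The law was conjectured for two-layer networks in [3], proved under isoperimetry for polynomially bounded weights in [2], and given a distribution-free form in [4]. Recent work treats arbitrary weights [5], discontinuous classifiers [6] and log-concave covariates [7]. The closest work is [1], from which we take the setting and the envelope description of the robust loss. The robust upper bounds of Section 5 are the concentration argument of [2], applied to envelopes. The representation theorem and the resulting lower bounds are our contribution.

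### 2.3 Robust generalization and proof checking

Adversarial Rademacher complexity is studied in [8–12]. The general upper bounds there involve the width, the input dimension or entrywise $\ell_1$ norms. The network lower bounds that we know of come from linear predictors, and show no change of order under Euclidean attacks. Specially designed classes can have small clean and large robust complexity [23]. Deep networks can combine clean generalization with robust overfitting by memorizing the sample [18]. Attacks orthogonal to a data subspace are analysed in [19].

Encoding a Boolean formula in a ReLU network is the standard route to hardness of verification [20]. We combine it with the short proofs of proximity of Dinur [21] and Ben-Sasson and Sudan [22]. The device of cutting a table into about as many pages as there are bits on a page is borrowed from Merlin–Arthur protocols for indexing [24].

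## 3 Shallow Networks and Lipschitz Envelopes

### 3.1 Notation

Inputs lie in $\mathbb R^D$. We identify $\mathbb R^d$ with the span of the first $d$ coordinates and write $\mathcal X$ for its unit ball. Perturbations range over the Euclidean ball of radius $\rho\in(0,1]$ in the whole domain of the predictor.

We write $\|\cdot\|$ for the Euclidean and operator norms. For $v\in\mathbb R^J$ we also use the averages $|v|_1=\frac1J\sum_j|v_j|$ and $|v|_2=\|v\|/\sqrt J$. The letters $c,C$ denote positive absolute constants. We use $\widetilde O(t)$ for a quantity at most $Ct\log^C(2t)$. The condition $D\ge\widetilde O(t)$ means that $D\ge Ct\log^C(2t)$ for a sufficiently large $C$.

A *network* is a function $f(z)=a_0+a^\top(Wz+b)_+$, of any width. Its *certificate*
$$\operatorname{Cert}(f)=\|a\|\,\|W\|$$
bounds its Lipschitz constant. Its *weights* are the entries of $W$. For $B,L\ge1$, define:

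- $\mathcal N_B$, the networks on $\mathbb R^D$ with certificate at most $B$, with outputs clipped to $[-1,1]$;
- $\mathcal F_L$, all $L$-Lipschitz functions $\mathbb R^D\to[-1,1]$.

Thus $\mathcal N_B\subseteq\mathcal F_B$. As in [1], the robust squared loss is
$$\ell_{\rho,f}(x,y)=\max_{\|u\|\le\rho}(f(x+u)-y)^2=\max\{f_\rho^+(x)-y,\;y-f_\rho^-(x)\}^2.\tag{1}$$
Its population and empirical means are $R_\rho(f)$ and $\widehat R_\rho(f)$, and $\operatorname{Gap}_\rho(f)=R_\rho(f)-\widehat R_\rho(f)$. The subscript $0$ indicates the clean loss.

For a class $\mathcal H$, put $\mathcal L_\rho(\mathcal H)=\{\ell_{\rho,f}:f\in\mathcal H\}$. Let $\mathcal L_\rho(\mathcal H;r)$ be the subclass on which $P\ell_{\rho,f}^2\le r$. With independent uniform signs $\xi_i$ and a sample $S=(Z_1,\dots,Z_n)$,
$$\widehat{\mathfrak R}_S(\mathcal G)=\mathbb E_\xi\sup_{h\in\mathcal G}\frac1n\sum_i\xi_ih(Z_i),\qquad \mathfrak R_n(\mathcal G)=\mathbb E_S\widehat{\mathfrak R}_S(\mathcal G).$$

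### 3.2 Reversing the envelope lemma

We begin with two rules for estimating certificates.

**Lemma 1 (Sums and averages).**

(a) A sum of networks is a network whose certificate is at most the sum of their certificates.

(b) Let $(\pi_j)$ be a probability vector, and suppose $\sum_j\pi_j\langle w_j,z\rangle^2\le\Lambda^2\|z\|^2$ for all $z$. Then $\sum_j\pi_j(\langle w_j,z\rangle+b_j)_+$ is a network with certificate at most $\Lambda$.

*Proof.* For (a), use homogeneity to rescale each summand so that $\|a\|^2=\|W\|^2$, and concatenate the hidden layers. Both squared norms are subadditive under concatenation. For (b), take $a_j=\sqrt{\pi_j}$ and multiply the $j$th row and bias by $\sqrt{\pi_j}$. ∎

Without an attack, the class $\mathcal N_B$ is small.

**Lemma 2 (Clean complexity and entropy).** On any $n$ points of $\mathcal X$, with labels in $[-1,1]$, both $\mathcal N_B$ and $\mathcal L_0(\mathcal N_B)$ have Rademacher complexity at most $CB\sqrt{d/n}$.

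For $0<\varepsilon\le B$, the class $\mathcal N_B$ has an $\varepsilon$-cover in the supremum norm on $\{\|z\|\le2\}$ whose logarithmic size is at most $C(BD/\varepsilon)^2\log(2BD/\varepsilon)$.

The proof is standard and is given in Appendix A.1. Next we express Euclidean distance as an average over bounded features.

**Lemma 3 (Bounded features).** There are absolute constants $A\ge9$ and $K\ge2$ with the following property. For each $d$ there is a $2d\times d$ matrix $U$ with $|Ux|_2=\|x\|$ such that, if $\Phi(x)$ is $Ux$ clipped coordinatewise to $[-A,A]$, then
$$\|x-x'\|/K\le|\Phi(x)-\Phi(x')|_1\le\|x-x'\|.$$
The upper bound holds everywhere, and the lower bound holds for $\|x\|,\|x'\|\le3$.

*Proof.* Kashin's theorem [26] gives an absolute $c_1\in(0,1]$ and a $2d\times d$ matrix with $c_1\|x\|\le|Ux|_1\le|Ux|_2=\|x\|$. Clipping is a contraction, so the upper bound follows.

If $\|x\|,\|x'\|\le3$, at most a fraction $18/A^2$ of the coordinates are clipped in $Ux$ or $Ux'$. By Cauchy–Schwarz, these contribute at most $\sqrt{18}\,\|x-x'\|/A$ to $|U(x-x')|_1$. Take $A=9/c_1$ and $K=2/c_1$. ∎

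The main tool is a network of bounded certificate that confines the adversary to a prescribed set. For tuples of vectors, write
$$\operatorname{dist}(v,V)=\min_{v'\in V}\sum_k|v_k-v'_k|_1.$$
Below, $\kappa\in(0,1)$ is an absolute constant fixed in Appendix A.3.

**Definition 1 (Penalty).** Let $V\subseteq\{\pm1\}^{J_1}\times\{\pm1\}^{J_2}$ be nonempty. A *penalty* for $V$ on $\mathbb R^m$ consists of a network $Q$ with $\operatorname{Cert}(Q)\le C$ and a linear map $q\mapsto v(q)=(v_1(q),v_2(q))$. Each coordinate of $v(q)$ must be a multiple of one coordinate of $q$, and $|v_k(q)|_2\le3\|q\|$. We further require:

- **(P1)** Every $v\in V$ equals $v(q)$ for some unit vector $q$ with $Q(q)=0$.
- **(P2)** If $\|q\|^2\le1+\kappa^2$, then $Q(q)\ge\operatorname{dist}(v(q),V)+(1-\|q\|^2)_+$.

Circuits are Boolean with fan-in two, and their size counts inputs and outputs. A nondeterministic circuit accepts an input if it outputs "true" for some value of its auxiliary bits.

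**Lemma 4 (Existence of penalties).**

(a) If $V$ is the set accepted by a nondeterministic circuit of size $s$, then it has a penalty for which $m$ and the number of nonzero weights are $\widetilde O(s)$.

(b) If $V$ is the image, under a circuit of size $s$, of an arbitrary list of $n$ strings of $l$ bits, then it has a penalty for which $m$ and the width are $\widetilde O(\sqrt{nl}+s)$.

The two parts are proved in Appendices A.2 and A.3.

Let $\Gamma_\eta$ be the set of points in $\mathbb R^d$ of norm at most $3$ whose coordinates are multiples of $2^{-\lceil\log_2(d/\eta)\rceil}$. For $\eta\le1/2$, every point of norm at most $2$ is within $\eta$ of $\Gamma_\eta$. An $L$-Lipschitz function $g$ has *size $s$ at resolution $\eta$* if a circuit of size $s$ computes it in binary on $\Gamma_\eta$ with error at most $L\eta$. A lookup table shows that every such $g$ with values in $[-1,1]$ has size bounded in terms of $d$ and $\eta$.

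**Theorem 1 (Every Lipschitz envelope is a shallow envelope).** Let $g:\mathbb R^d\to[-1,1]$ be $L$-Lipschitz with $L\ge1$. Let $0<\eta\le1/2$ and $\mathcal X_0\subseteq\mathcal X$. There is a network $f$ on $\mathbb R^d\times\mathbb R^m$ such that
$$\operatorname{Cert}(f)\le\frac{CL}{\rho},\qquad \sup_{x\in\mathcal X_0}\big|f_\rho^+(x,0)-g_\rho^+(x)\big|\le CL\eta,$$
and $f(x,0)\le-1$ for all $x\in\mathbb R^d$. It can be chosen with the following sizes.

(a) If $\mathcal X_0=\mathcal X$ and $g$ has size $s$ at resolution $\eta$, then $m$ and the number of nonzero weights are $\widetilde O(s+d^2+d/\eta)$.

(b) If $\mathcal X_0$ has $n$ points, then $m$ and the width are $\widetilde O(\sqrt{nd}+d/\eta)$.

*Proof.* Replace $g$ by $(g-g(0))/L$, so that it is $1$-Lipschitz and vanishes at $0$. We undo this at the end. Split the adversary's budget as $\rho^2=\rho_0^2+\rho_1^2$, where
$$\rho_1=\rho/\sqrt{1+\kappa^2},\qquad \rho_0=\kappa\rho_1.$$

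*Step 1: the claims the adversary may make.* Let a string of $k=\lceil A/\eta\rceil$ signs encode $A$ times its mean. Every number in $[-A,A]$ is within $\eta$ of an encoded number. In this way $v=(v_1,v_2)\in\{\pm1\}^{2dk}\times\{\pm1\}^k$ encodes a vector $\varphi(v)\in[-A,A]^{2d}$ and a number $t(v)$. We extend $\varphi$ and $t$ linearly to real $v$.

Say that $v$ *represents* the pair $(z,z')$ if $\|z\|,\|z'\|\le3$ and
$$\|z-z'\|\le\rho-\rho_0+2\eta,\qquad \|\varphi(v)-\Phi(z)\|_\infty\le3\eta,\qquad |t(v)-g(z')|\le3\eta.$$
For $x\in\mathcal X_0$, let $x^*$ maximize $g$ within distance $\rho$ of $x$, and put $x^\circ=x+(\rho_0/\rho)(x^*-x)$. We choose a set $V$ of sign strings such that:

- every $v\in V$ represents some pair;
- for each $x\in\mathcal X_0$, some $v\in V$ represents a pair with $\|z-x^\circ\|\le\eta$ and $\|z'-x^*\|\le\eta$.

In case (a), use the following nondeterministic circuit. It guesses $z,z'\in\Gamma_\eta$ and checks the distance condition, which is an integer comparison. It computes $\Phi(z)$ and $g(z')$ to within $2\eta$, rounds them to encoded numbers, and checks that $v$ encodes the results. Its size is $\widetilde O(s+d^2+d/\eta)$. Let $V$ be the set it accepts.

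In case (b), list for each $x\in\mathcal X_0$ the rounded values of $\Phi(x^\circ)$ and $g(x^*)$. In binary, each record takes $l=O(d\log(1/\eta))$ bits. A circuit of size $\widetilde O(d/\eta)$ converts a record into its sign string. Let $V$ be the set of these strings.

In each case Lemma 4 gives a penalty $(Q,v(\cdot))$ for $V$ of the size claimed in the theorem.

*Step 2: the reward for a claim.* For real $v$, define
$$F(x,v)=t(v)-\frac K{2d}\sum_{j=1}^{2d}\Big(|(Ux)_j-\varphi_j(v)|-\big(|(Ux)_j|-A\big)_+\Big),$$
and put $H(x)=\max_{v\in V}F(x,v)$. When $v$ is a sign string, $\varphi(v)\in[-A,A]^{2d}$, and so
$$F(x,v)=t(v)-K|\Phi(x)-\varphi(v)|_1.$$
In particular $H$ is $K$-Lipschitz. The definition of $F$ also gives, for all real $v$,
$$F(x,v)\le H(x)+KA\operatorname{dist}(v,V).\tag{2}$$

We claim that
$$|H_{\rho_0}^+(x)-g_\rho^+(x)|\le4(K+1)\eta\qquad(x\in\mathcal X_0).\tag{3}$$
Let $\|x'-x\|\le\rho_0$, and let $v\in V$ represent $(z,z')$. By Lemma 3 and the Lipschitz property of $g$,
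$$F(x',v)\le g(z')-\|x'-z\|+3(K+1)\eta\le g(x'+z'-z)+3(K+1)\eta.$$
The point $x'+z'-z$ is within $\rho+2\eta$ of $x$, so the value of $g$ there is at most $g_\rho^+(x)+2\eta$. This proves one direction of (3). For the other, take $x'=x^\circ$ and the string provided for $x$ in Step 1. Then $F(x^\circ,v)\ge g(x^*)-4(K+1)\eta$.

*Step 3: the network.* Put $\Lambda=K\max\{A,1/(2\kappa)\}$, and define $f$ by
$$f(x,\rho_1q)=F(x,v(q))-\Lambda Q(q).$$
We have $|Ux-\varphi(v(q))|_2\le\|x\|+3A\|q\|$ and $|t(v(q))|\le3A\|q\|$. Since $\rho_1\ge\rho/2$, Lemma 1 gives $\operatorname{Cert}(f)\le C/\rho$. The term $F$ adds $O(d)$ neurons and $O(d^2+d/\eta)$ nonzero weights to those of $Q$.

*Step 4: the optimal attack.* We show that
$$f_\rho^+(x,0)=H_{\rho_0}^+(x).\tag{4}$$
If $\|u\|\le\rho_0$ and $q$ is a unit vector, then $(u,\rho_1q)$ is an allowed perturbation. Hence (P1) gives "$\ge$".

Conversely, let $(u,\rho_1q)$ be any allowed perturbation. Then $\|q\|^2\le1+\kappa^2$, so (P2) applies. Also $\|u\|^2\le\rho_0^2+\rho_1^2(1-\|q\|^2)$, which gives
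$$\|u\|\le\rho_0+\frac{(1-\|q\|^2)_+}{2\kappa}.$$
By (2), the Lipschitz property of $H$, and (P2),
$$F(x+u,v(q))\le H_{\rho_0}^+(x)+\frac K{2\kappa}(1-\|q\|^2)_++KA\operatorname{dist}(v(q),V)\le H_{\rho_0}^+(x)+\Lambda Q(q).$$
This proves (4).

Finally, $F(x,0)=-K|\Phi(x)|_1\le0$ and $Q(0)\ge1$, so $f(x,0)\le-\Lambda\le-2$. Multiply $f$ by $L$ and add the original value $g(0)\le1$. By (3) and (4), the resulting network has all the stated properties. ∎

Part (a) applies to any efficiently computable model, whatever its depth and weight norms. Only its true Lipschitz constant enters the certificate of $f$.

**Remark 1 (The factor $1/\rho$ is necessary).** Fix $\rho\le1/16$ and $B=1/(16\rho)$. The unit sphere of $\mathbb R^d$ contains $N=\lfloor e^{d/20}\rfloor$ points at mutual distance at least $1$, by (6) below. Any pattern of values $\pm1/4$ on their $\rho$-balls extends to a function $g\in\mathcal F_1$.

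If $f\in\mathcal N_B$ matches $g_\rho^+$ to within $1/8$, then $f$ itself realizes the pattern with margin $1/16$, because $|f_\rho^+-f|\le B\rho$. For large $d$, Lemma 2 shows that this fails for some pattern, whatever the value of $D$.

## 4 Global and Local Rademacher Complexity of Robust Losses

We now pass from envelopes to losses, with both classes defined on the same input space.

**Lemma 5 (Upper and lower envelopes).** Let $0<\eta\le1/2$. Suppose that either $\mathcal X_0\subseteq\mathcal X$ has $n$ points and $D\ge\widetilde O(\sqrt{nd}+d/\eta)$, or $\mathcal X_0=\mathcal X$ and $D\ge D_0(d,\eta)$ for a suitable $D_0$. For every $g\in\mathcal F_L$ there are $f_1,f_2\in\mathcal N_{CL/\rho}$ with
$$|(f_1)_\rho^+-g_\rho^+|\le CL\eta,\qquad |(f_2)_\rho^--g_\rho^-|\le CL\eta\qquad\text{on }\mathcal X_0.$$
Each $f_i$ depends only on the first $d+1$ coordinates and on its own block of further coordinates, and the two blocks are disjoint. Moreover $f_1=-1$ wherever its block vanishes, and $f_2=1$ wherever its block vanishes.

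*Proof.* Put $\bar g(x,t)=\max_{\|e\|=1}g(x,te)$, where $e$ ranges over $\mathbb R^{D-d}$. This is an $L$-Lipschitz function on $\mathbb R^{d+1}$, and it has the same upper envelope as $g$ at points of $\mathbb R^d$. Apply Theorem 1 to $\bar g$ and clip the output to get $f_1$. Clipping commutes with maxima, and unused coordinates do not affect envelopes. For $f_2$, do the same with $-g$ on a second block and change the sign. ∎

**Theorem 2 (Lipschitz-to-shallow reduction).** Let $L\ge1$, $0<\eta\le1/2$ and $B\ge CL/\rho$.

(a) Let $S$ be any $n$ points of the unit ball of $\mathbb R^D$, with labels $\pm1$, spanning at most $d$ dimensions. If $D\ge\widetilde O(\sqrt{nd}+d/\eta)$, then
$$\tfrac12\widehat{\mathfrak R}_S\big(\mathcal L_\rho(\mathcal F_L)\big)-CL\eta\;\le\;\widehat{\mathfrak R}_S\big(\mathcal L_\rho(\mathcal N_B)\big)\;\le\;\widehat{\mathfrak R}_S\big(\mathcal L_\rho(\mathcal F_B)\big).$$

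(b) If $D\ge D_0(d,\eta)$, then for every distribution and every sample in $\mathcal X\times\{\pm1\}$,
$$\tfrac12\sup_{\mathcal F_L}\operatorname{Gap}_\rho-CL\eta\;\le\;\sup_{\mathcal N_B}\operatorname{Gap}_\rho\;\le\;\sup_{\mathcal F_B}\operatorname{Gap}_\rho.$$

*Proof.* The upper bounds follow from $\mathcal N_B\subseteq\mathcal F_B$. Both classes are invariant under rotations, so in (a) we may assume that the inputs lie in $\mathcal X$.

Given $g\in\mathcal F_L$, take $f_1,f_2$ from Lemma 5. For $y=-1$, equation (1) gives
$$\ell_{\rho,g}=(1+g_\rho^+)^2,\qquad \ell_{\rho,f_1}=\big(1+(f_1)_\rho^+\big)^2,\qquad \ell_{\rho,f_2}=4.$$
The case $y=1$ is symmetric. Therefore
$$|\ell_{\rho,f_1}+\ell_{\rho,f_2}-4-\ell_{\rho,g}|\le CL\eta\qquad\text{on }\mathcal X_0\times\{\pm1\}.$$
Rademacher complexity and the supremum of the gap are both subadditive, and adding a constant to the losses changes neither. The lower bounds follow. ∎

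Taking $d=n$ in (a) removes the subspace assumption altogether when $D\ge\widetilde O(n/\eta)$. At the other extreme, fixed $d$ gives a change of order.

**Corollary 1 (The attack changes the order).** Fix $d\ge6$. Let $X$ be uniform on the unit sphere of $\mathbb R^d$ and let $Y=-1$. If $B\ge C/\rho$, $D\ge\widetilde O(d\sqrt n)$ and $n$ is large, then
$$c_d\,n^{-2/(d-1)}\le\mathfrak R_n\big(\mathcal L_\rho(\mathcal N_B)\big)\le C_dB\,n^{-1/d},\qquad\text{while}\qquad \mathfrak R_n\big(\mathcal L_0(\mathcal N_B)\big)\le CB\sqrt{d/n}.$$

*Proof.* The clean bound is Lemma 2. By [1, Theorem 1], the robust complexity is at most $8$ times that of the $B$-Lipschitz functions $\mathcal X\to[-1,1]$. The latter is at most $C_dBn^{-1/d}$ [1, 4].

For the lower bound, choose $\tau=c_dn^{-2/(d-1)}\le1$ so that a cap $\{\langle x,e\rangle>1-\tau\}$ has measure at most $1/(2n)$. Call $i$ *isolated* if $\langle X_i,X_j\rangle\le1-\tau$ for all $j\ne i$. Let $I$ be the set of isolated $i$ with $\xi_i=1$, so that $\mathbb E|I|\ge n/4$. The function
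$$g(z)=\min\Big\{1,\ \max_{i\in I}\big(\langle X_i,z\rangle-1-\rho+\tau\big)_+\Big\},$$
read as $0$ if $I$ is empty, lies in $\mathcal F_1$. It satisfies $g_\rho^+(X_j)=\tau\mathbf 1\{j\in I\}$. Hence $\mathfrak R_n(\mathcal L_\rho(\mathcal F_1))\ge\tau/2$. Apply Theorem 2(a) with $\eta=n^{-1/2}=o(\tau)$. ∎

Each network in the proof of Theorem 2 has a large loss on one label, so one might hope that localization removes it. To address this, we allow two gates at the output:
$$\mathcal M_B=\big\{\max\{f_1,\min\{f_0,f_2\}\}:f_0,f_1,f_2\in\mathcal N_B\big\}\subseteq\mathcal F_B.$$
Rademacher complexity is subadditive under pointwise maxima and minima [1]. So the clean complexity of $\mathcal M_B$ is still at most $CB\sqrt{d/n}$.

**Theorem 3 (Localized reduction).** Let $B\ge CL/\rho$ and $D\ge D_0(d,\eta)$. Let $f_0\in\mathcal N_B$ depend only on the first $d$ coordinates. For every $g\in\mathcal F_L$ there is $f\in\mathcal M_B$ with $f=f_0$ on $\mathbb R^d$ and
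$$\big|\ell_{\rho,f}-\max\{\ell_{\rho,f_0},\ell_{\rho,g}\}\big|\le CL\eta\qquad\text{on }\mathcal X\times[-1,1].\tag{5}$$
In particular, let $P$ be any distribution on $\mathcal X\times[-1,1]$ with $R_\rho(f_0)=0$. Then for every $r\ge0$, with $r'=r+CL\eta$,
$$\mathfrak R_n\big(\mathcal L_\rho(\mathcal F_L;r)\big)-CL\eta\le\mathfrak R_n\big(\mathcal L_\rho(\mathcal M_B;r')\big)\le\mathfrak R_n\big(\mathcal L_\rho(\mathcal F_B;r')\big).$$

*Proof.* Take $f_1,f_2$ from Lemma 5 and put $f=\max\{f_1,\min\{f_0,f_2\}\}$. Where both blocks vanish, $f=f_0$. Since also $f_1\le f\le\max\{f_0,f_1\}$, we get
$$f_\rho^+=\max\{(f_0)_\rho^+,(f_1)_\rho^+\}\qquad\text{on }\mathcal X.$$
Next, $f\ge\min\{f_0,f_2\}$, with equality where the block of $f_1$ vanishes. Neither $f_0$ nor $f_2$ depends on that block, so
$$f_\rho^-=\min\{(f_0)_\rho^-,(f_2)_\rho^-\}\qquad\text{on }\mathcal X.$$
Substituting into (1) gives (5).

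If $R_\rho(f_0)=0$, then (5) says that $|\ell_{\rho,f}-\ell_{\rho,g}|\le CL\eta$ almost surely. Losses lie in $[0,4]$, so their second moments also differ by at most $CL\eta$. This gives the first inequality. The second follows from $\mathcal M_B\subseteq\mathcal F_B$. ∎

Equation (5) holds for any shallow predictor $f_0$ on the data subspace. Suppose the robust training losses of $g$ are pointwise at most those of $f_0$. Then $f$ has the clean predictions of $f_0$ and, up to $CL\eta$, its robust training loss. Its robust test loss is nevertheless at least $R_\rho(g)-CL\eta$.

## 5 Sample-Size Scaling from the Law of Robustness

We now show that the sizes in Theorem 1 cannot be substantially reduced. In this section $d\ge2$ and $\rho\le1/3$. The input $X$ is uniform on the unit sphere of $\mathbb R^d$, and $Y\in\{\pm1\}$ has an arbitrary conditional law. We use the cap estimate [29]
$$\mathbb P(\|X-x\|\le1)\le e^{-d/8}\qquad(\|x\|=1).\tag{6}$$

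**Lemma 6 (The law of robustness for envelopes).** Suppose $\mathcal H\subseteq\mathcal F_B$ has an $\varepsilon$-cover of logarithmic size $h$ in the supremum norm on $\{\|z\|\le2\}$. Then
$$\mathfrak R_n\big(\mathcal L_\rho(\mathcal H)\big)\le8\varepsilon+CB\sqrt{\frac h{nd}}+\frac8{\sqrt n}.$$

*Proof.* Pass to a $2\varepsilon$-cover by members of $\mathcal H$. This changes robust losses by at most $8\varepsilon$.

For $f$ in the cover and $y=\pm1$, the function $\ell_{\rho,f}(\cdot,y)$ is $4B$-Lipschitz. Let $m_f(y)\in[0,4]$ be its mean on the sphere. Apply concentration on the sphere [27] for both values of $y$. It shows that the symmetric variable $\xi\,(\ell_{\rho,f}(X,Y)-m_f(Y))$ is subgaussian with parameter $CB/\sqrt d$. The maximal inequality over the cover gives the middle term. Finally,
$$\mathbb E\sup_f\frac1n\sum_i\xi_im_f(Y_i)\le\frac4n\sum_{y=\pm1}\mathbb E\Big|\sum_{i:Y_i=y}\xi_i\Big|\le\frac8{\sqrt n}.\qquad∎$$

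**Theorem 4 (Sharp threshold for robust uniform convergence).** For all $n$, all $D\ge d$ and all $B\ge1$,
$$\mathfrak R_n\big(\mathcal L_\rho(\mathcal N_B)\big)\le CB\left(\frac{D^2\log(2nD)}{nd}\right)^{1/4}.$$
Conversely, if $B\ge C/\rho$, $d\le n\le e^{d/20}$ and $D\ge\widetilde O(\sqrt{nd})$, then
$$\mathfrak R_n\big(\mathcal L_\rho(\mathcal N_B)\big)\ge\tfrac14.$$

*Proof.* Let $\delta$ be the fourth root in the first display. If $\delta>1$, the bound is trivial. Otherwise apply Lemmas 2 and 6 with $\varepsilon=B\delta$. Since $\delta\ge n^{-1/4}$, we have
$$h\le CD^2\delta^{-2}\log(2nD)=Cnd\,\delta^2.$$
All three terms in Lemma 6 are then at most $CB\delta$.

For the converse, (6) shows that the inputs are pairwise at distance at least $1$ with probability at least $1-\frac12n^2e^{-d/8}\ge\frac12$. On this event their $\rho$-balls are at least $1/3$ apart. Every assignment of signs to the balls therefore extends to a member of $\mathcal F_6$. The robust losses realize all of $\{0,4\}^n$, so $\widehat{\mathfrak R}_S(\mathcal L_\rho(\mathcal F_6))=2$.

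Theorem 2(a), with $\eta$ a small constant, gives $\widehat{\mathfrak R}_S(\mathcal L_\rho(\mathcal N_B))\ge1/2$ on this event. Empirical Rademacher complexity is nonnegative, so the claim follows on taking expectations. ∎

Fix $\rho$ and $B=C/\rho$, and suppose $40\log D\le d\le D/\mathrm{polylog}\,D$. By Lemma 2 and Theorem 4, the sample sizes needed to bring the complexity below a small constant are
$$n_{\rm clean}=O(d),\qquad n_{\rm robust}=\widetilde\Theta(D^2/d).$$
In this range, lowering the data dimension makes robust uniform convergence harder.

**Counting nonzero weights.** The same threshold appears when we count weights instead of input coordinates. In this form it is attained by an exact minimizer of the robust training loss.

**Theorem 5 (Robust overfitting begins at $nd$ weights).**

(a) Let $\mathcal N_{B,p}$ consist of the members of $\mathcal N_B$ given by a network with certificate at most $B$ and at most $p\ge1$ nonzero weights. For every $D$,
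$$\mathbb E\sup_{\mathcal N_{B,p}}\operatorname{Gap}_\rho\le CB\left(\sqrt{\frac{p\log(2pnd)}{nd}}+\frac1{\sqrt n}\right).$$

(b) Let $Y=-1$, $d\le n\le e^{d/20}$ and $D\ge\widetilde O(nd)$. For every sample there is $f\in\mathcal N_{C/\rho,\,p}$, with $p=\widetilde O(nd)$, such that
$$R_0(f)=0,\qquad\widehat R_\rho(f)=0,\qquad R_\rho(f)\ge3.$$

*Proof.* (a) Absorb the neurons with zero rows into $a_0$, leaving width at most $p$. Permuting the last $D-d$ coordinates does not change robust losses on $\mathcal X$. We may therefore assume that only the first $d+p$ coordinates are used.

Rescale so that $\|W\|\le1$ and $\|a\|\le B$. As in Appendix A.1, we may then take the biases in $[-2,2]$ and the unclipped value at $0$ in $[-3B,3B]$. Choose the support of $W$, and round the at most $3p+1$ remaining parameters to multiples of $c/(p\sqrt n)$. This gives a cover at scale $B/\sqrt n$ with logarithmic size at most $Cp\log(2pnd)$. Apply Lemma 6 and symmetrization.

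(b) Define on $\mathbb R^d$
$$g(x)=\min\Big\{1,\ -1+6\big(\min_i\|x-X_i\|-\rho\big)_+\Big\}.$$
This function is $6$-Lipschitz. At constant resolution it has size $\widetilde O(nd)$, since it suffices to compute $n$ distances with $O(\log d)$-bit arithmetic.

Apply Theorem 1(a) with error at most $0.05$. Subtract $0.05$ from the network and clip it. The result equals $-1$ on $\mathbb R^d$ and on every training ball, so $R_0(f)=\widehat R_\rho(f)=0$.

At a test point farther than $1$ from the sample, $g=1$, and so $f_\rho^+\ge0.9$. The hypotheses force $n\ge4$. By (6), such points have probability at least $1-ne^{-d/8}\ge1-n^{-3/2}\ge7/8$. Thus $R_\rho(f)\ge\frac78(1.9)^2>3$. ∎

## 6 Discussion

The envelope argument of [1] keeps only the Lipschitz constant of a predictor. For spectrally normalized networks in a large enough input space, we have shown that nothing more can be kept, apart from a factor $O(1/\rho)$ in that constant. Restricting the model to one hidden layer protects its clean loss, but the maximization in the robust loss restores the whole Lipschitz class. The law of robustness gives the size at which this happens.

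Our results concern uniform convergence and the existence of overfitting minimizers. They do not say that gradient-based training finds these networks, or that every learning rule needs $D^2/d$ samples. The constants and logarithmic factors are inherited from probabilistically checkable proofs, and we have not optimized them.

Two quantitative questions remain. Theorem 4 locates the threshold, but we have not matched the exponent $1/4$ beyond it. Also, Rademacher complexity measures deviations of either sign. On the sphere, we obtain a large *positive* gap with an optimal number of weights but with $D=\widetilde O(nd)$. We do not know whether $\widetilde O(\sqrt{nd})$ coordinates suffice for that.

## A Technical Appendix

### A.1 Proof of Lemma 2

Restrict a network $f$ with certificate at most $B$ to the first $k$ coordinates, where $k=d$ or $k=D$. The restricted rows $w_j$ satisfy
$$\sum_j|a_j|\,\|w_j\|\le\|a\|\sqrt k\,\|W\|\le B\sqrt k.$$
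Hence, on the ball of radius $2$,
$$f(z)=f(0)+B\sqrt k\;\mathbb E\,\psi_\theta(z),\qquad \psi_\theta(z)=e\big((\langle w,z\rangle+b)_+-b_+\big),$$
for a random $\theta=(e,w,b)$ with $e=\pm1$ and $\|w\|\le1$.

Clipping $b$ to $[-2,2]$ does not change $\psi_\theta$ on this ball. We may also assume $|f(0)|\le3B$, since otherwise the clipped network is constant on the ball.

Take $k=d$. The contraction inequality [28] gives
$$\mathbb E_\xi\sup_\theta\Big|\frac1n\sum_i\xi_i\psi_\theta(x_i)\Big|\le\frac C{\sqrt n}.$$
Convex combinations do not increase Rademacher complexity. Clipping is $1$-Lipschitz, and the squared loss is $4$-Lipschitz on $[-1,1]$. This proves the first claim.

Take $k=D$, and draw $N$ independent copies of $\theta$. Symmetrization and contraction give
$$\mathbb E\sup_{\|z\|\le2}\Big|\frac1N\sum_j\psi_{\theta_j}(z)-\mathbb E\psi_\theta(z)\Big|\le4\,\mathbb E\sup_{\|z\|\le2}\Big|\frac1N\sum_j\xi_j\langle w_j,z\rangle\Big|\le\frac8{\sqrt N}.$$
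So some choice of $N=\lceil CB^2D/\varepsilon^2\rceil$ terms approximates $f$ to within $\varepsilon/2$. Round each $(w_j,b_j)$ to a net of mesh $c\varepsilon/(B\sqrt D)$, and round $f(0)$ to a multiple of $c\varepsilon$. The logarithm of the number of outcomes is at most $CND\log(2BD/\varepsilon)$. ∎

### A.2 Proof of Lemma 4(a)

We use the following result.

**Proofs of proximity** (Dinur [21, Sections 8–9], building on [22]). *Let a circuit of size $s$ accept a nonempty set $V\subseteq\{\pm1\}^J$. There is a 3-CNF formula with $\widetilde O(s)$ clauses, in the $J$ inputs and further variables, such that:*

- *every $v\in V$ extends to a satisfying assignment;*
- *every extension of any $v\in\{\pm1\}^J$ violates at least a fraction $c\min_{v'\in V}|v-v'|_1$ of the clauses.*

In [21] this is stated as an assignment tester of quasilinear size, with binary constraints over a fixed alphabet. Writing symbols in bits and each constraint as $O(1)$ clauses gives the form above. We allow repeated literals in a clause.

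The next lemma contains Lemma 4(a), together with an extra estimate needed for part (b).

**Lemma 7 (From a circuit to a network).** Let $V$ be a nonempty set of tuples of at most four sign vectors, accepted by a nondeterministic circuit of size $s$. There are $m=\widetilde O(s)$, a linear map $v(\cdot)$ as in Definition 1, and a network $Q$ with $\operatorname{Cert}(Q)\le C$ and $\widetilde O(s)$ neurons and nonzero weights, such that (P1) holds. Moreover, for every $q\in\mathbb R^m$ some $v^*\in V$ satisfies
$$\sum_k|v_k(q)-v_k^*|_1+(1-\|q\|^2)_+\le Q(q),\tag{7}$$
$$\sum_k|v_k(q)-v_k^*|_2^2\le C\big(Q(q)+(\|q\|^2-1)_+\big).\tag{8}$$

*Proof.* Let $J_k\le s$ be the length of the $k$th block. Form a deterministic circuit whose inputs are the auxiliary bits and, for each $k$, $\lceil s/J_k\rceil$ copies of block $k$. It accepts when the copies agree and the original circuit accepts. It has size $O(s)$ and at most $9s$ inputs, and each block occupies at least $s$ of them.

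Apply the theorem above, and identify the copies of each variable. We obtain a formula that is satisfiable for each $v\in V$. Every assignment extending a sign tuple $v$ violates at least a fraction $c\operatorname{dist}(v,V)$ of its clauses.

Let $\pi$ be the average of the following distributions on variables: the uniform distribution on each block, and the law of the variable in a uniformly chosen occurrence of a literal. There are at most five of these. Discard the variables with $\pi_i=0$, and let $m$ be the number remaining.

Put $\theta_i=q_i/\sqrt{\pi_i}$, and let $v_k(q)$ be the restriction of $\theta$ to block $k$. Then $\sum_i\pi_i\theta_i^2=\|q\|^2$, so $|v_k(q)|_2^2\le5\|q\|^2$.

Read $+1$ as "true". The three literals of a clause then have real values $\lambda_1,\lambda_2,\lambda_3$, each of the form $\pm\theta_i$. Define
$$I(q)=\sum_i\pi_i\big||\theta_i|-1\big|,\qquad \Psi(q)=\operatorname*{average}_{\text{clauses}}\,(-2-\lambda_1-\lambda_2-\lambda_3)_+.$$
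We have
$$\big||t|-1\big|=1-t_+-(-t)_++2(t-1)_++2(-t-1)_+,$$
and the average of $(\lambda_1+\lambda_2+\lambda_3)^2$ is at most $45\|q\|^2$. By Lemma 1, $I$ and $\Psi$ are networks with certificate at most $C$. They have $\widetilde O(s)$ neurons and nonzero weights.

If $\theta$ is a sign vector, then $\|q\|=1$, $I(q)=0$, and $\Psi(q)$ is the fraction of violated clauses. Hence any multiple of $I+\Psi$ satisfies (P1).

For general $q$, let $\bar\theta$ be the sign vector nearest to $\theta$, and let $\bar v$ be its blocks. Replacing $\theta$ by $\bar\theta$ changes $\Psi$ by at most $15I$. So some $v^*\in V$ has
$$\sum_k|\bar v_k-v_k^*|_1\le C(I+\Psi).$$
Also
$$\sum_k|v_k(q)-\bar v_k|_1\le5I,\qquad 1-\|q\|^2=\sum_i\pi_i(1-\theta_i^2)\le2I.$$
Thus (7) holds when $Q$ is a sufficiently large absolute multiple of $I+\Psi$.

For (8), sign vectors satisfy $|\bar v_k-v_k^*|_2^2=2|\bar v_k-v_k^*|_1$. In addition,
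$$\sum_k|v_k(q)-\bar v_k|_2^2\le5\sum_i\pi_i(|\theta_i|-1)^2\le5\big(\|q\|^2-1+2I\big).$$
Combining these two estimates gives (8). ∎

### A.3 Proof of Lemma 4(b)

We store the list in a dense weight matrix, so that the proof only has to refer to one page of it. Call the strings of the list *records*, and let $E$ be the given circuit.

*Pages.* Put $k=\lceil\sqrt{n/l}\rceil$ records on each page. A page has $kl\le\sqrt{nl}+l$ bits, and $\lceil n/k\rceil\le2kl$ pages suffice.

By [25], there are binary codes of constant rate and constant relative distance that can be encoded by circuits of linear size. After padding, we get a power of two $M$ with $2kl\le M\le Ckl$ and a map $\operatorname{Enc}:\{0,1\}^{kl}\to\{\pm1\}^M$ of circuit size $O(M)$. It satisfies
$$|\operatorname{Enc}(w)-\operatorname{Enc}(w')|_1\ge c_0\qquad(w\ne w')$$
for an absolute $c_0>0$. By repeating records, we arrange the list into exactly $M$ full pages $w_1,\dots,w_M$.

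*The storage matrix.* Choose independent uniform masks $\mu_j\in\{\pm1\}^M$, and put
$$\gamma_j=\big(\mu_j,\ \mu_j\odot\operatorname{Enc}(w_j)\big)\in\{\pm1\}^{2M},$$
where $\odot$ is the coordinatewise product. Let $G$ be the matrix with columns $\gamma_j$. Each half of $G$ is an $M\times M$ matrix of independent uniform signs, so its expected norm is at most $C\sqrt M$ [27]. Fix masks for which $\|G\|\le C\sqrt M$.

Let $h_1,\dots,h_M$ be the columns of the Sylvester–Hadamard matrix $H_M$, and put $T=GH_M^\top/M$. Then
$$Th_j=\gamma_j,\qquad\|T\|\le C.$$

*The statement to be checked.* Let $V'$ be the set of tuples $(v_1,v_2,\alpha,\beta)$ such that:

- $\alpha=h_j$ for some $j$;
- $\beta=(\mu,\mu\odot\operatorname{Enc}(w))$ for some sign vector $\mu$ and some $w\in\{0,1\}^{kl}$;
- $(v_1,v_2)$ is the image under $E$ of one of the $k$ consecutive $l$-bit pieces of $w$.

This set does not depend on the list. It is accepted by a nondeterministic circuit of size $\widetilde O(M+s)$, which guesses $j$, $\mu$, $w$ and the position of the piece.

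Apply Lemma 7 to $V'$. We obtain a network $Q'$ and linear maps $v(q)=(v_1(q),v_2(q))$, $\alpha(q)$ and $\beta(q)$. Put
$$\tau(q)=Q'(q)+|\beta(q)-T\alpha(q)|_1.$$
Since $|\beta(q)-T\alpha(q)|_2\le C\|q\|$, Lemma 1 shows that $\tau$ is a network with certificate at most $C$. Its width and input dimension are $\widetilde O(\sqrt{nl}+s)$. We show that $Q=(1+4/\kappa^2)\tau$ is a penalty for $V$, for a suitable absolute $\kappa$.

*Property (P1).* Let $v\in V$ come from a record on page $j$. Then $(v,h_j,\gamma_j)\in V'$ and $\gamma_j=Th_j$. So (P1) for $V'$ gives a unit vector $q$ with $v(q)=v$ and $\tau(q)=0$.

*Property (P2).* Let $\|q\|^2\le1+\kappa^2$. Take $(v^*,h_j,\beta^*)\in V'$ satisfying (7) and (8), and let $w$ be the message encoded in $\beta^*$. Then
$$|\beta^*-\gamma_j|_1\le|\beta^*-\beta(q)|_1+|\beta(q)-T\alpha(q)|_1+|T(\alpha(q)-h_j)|_2\le\tau+C\sqrt{\tau+\kappa^2}.$$
Multiplying the two halves of each vector coordinatewise gives
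$$|\operatorname{Enc}(w)-\operatorname{Enc}(w_j)|_1\le2\tau+2C\sqrt{\tau+\kappa^2}.$$
The constant $C$ here does not depend on $\kappa$. Fix $\kappa$ so that the right side is less than $c_0$ whenever $\tau\le\kappa^2$.

If $\tau\le\kappa^2$, then $w=w_j$ is a page of the list, and so $v^*\in V$. If $\tau>\kappa^2$, then $\operatorname{dist}(v^*,V)\le4\le4\tau/\kappa^2$. In both cases (7) yields
$$\operatorname{dist}(v(q),V)+(1-\|q\|^2)_+\le\tau+\operatorname{dist}(v^*,V)\le Q(q).\qquad∎$$
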